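# Optimal Sample Complexity of Convex Multi-Level Compositional Optimization with Non-Convex Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic multi-level compositional optimization when the objective is convex but its layers need not be. For smooth layers, Jiang et al. (2022) obtain the one-level rate $O(1/\epsilon^2)$, with a constant that grows with the smoothness parameter $L$. One-level problems have no such dependence, and we determine how far it can be removed. In high dimension, the optimal sample complexity is $\tilde\Theta(L^2/\epsilon^2)$, and it becomes $\tilde\Theta((L/\epsilon)^{2/\alpha})$ when the Jacobians are only $\alpha$-Hölder continuous. With no bound on smoothness, the optimal complexity in dimension $d$ is
$$\tilde\Theta\big(\min\{d^2/\epsilon^2,\ d/\epsilon^4\}\big)$$
at every fixed depth $K\ge2$. The lower bounds need only an affine inner layer and a noiseless outer layer. We match them with two multi-scale methods whose cost is polynomial in the depth. The method that is optimal for $d\le1/\epsilon^2$ uses no Jacobians.

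## 1. Introduction

We study the problem
$$\min_{w\in\mathbb R^d}F(w)=f_K\circ\cdots\circ f_1(w),\tag{1}$$
where $f_i:\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, $d_0=d$ and $d_K=1$. Each layer is seen through unbiased samples of its value and Jacobian. The objective $F$ is convex, and we want a point $\hat w$ with $\mathbb E[F(\hat w)]-\min F\le\epsilon$ from as few samples as possible.

When $K=1$, stochastic gradient descent needs $O(1/\epsilon^2)$ samples, whatever the dimension or the smoothness. Two lines of work extend this rate to $K\ge2$. Zhang & Lan (2020) allow non-smooth layers, but require them to be convex and monotone. The stage-wise SMVR method of Jiang et al. (2022) needs convexity only of $F$, but its bound grows with the Lipschitz constant $L$ of the Jacobians. Its optimality rests on the one-level lower bound, in which $L$ does not appear. This leaves the following question.

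> *If only the overall objective is convex, is the multi-level problem as easy as the one-level problem? If not, what is the exact price?*

We show that it is harder, and we determine the price up to logarithms. Table 1 summarizes the results.

**Table 1.** Sample complexity for convex $F$, at fixed $K$ and $\alpha$.

| Source | Assumption on the layers | Complexity |
|---|---|---|
| Nemirovski & Yudin (1983) | $K=1$, Lipschitz | $\Theta(1/\epsilon^2)$ |
| Zhang & Lan (2020) | convex and monotone | $O(1/\epsilon^2)$ |
| Jiang et al. (2022) | $L$-smooth in mean square | $O(\mathrm{poly}(L)/\epsilon^2)$ |
| **Theorems 2 and 3** | Hölder Jacobians, large $d$ | $\tilde\Theta((L/\epsilon)^{2/\alpha})$ |
| **Theorems 1, 3 and 4** | Lipschitz, any $d$ | $\tilde\Theta(\min\{d^2/\epsilon^2,d/\epsilon^4\})$ |

Our contributions are as follows.

1. We prove that a factor $L^2$ in the convex guarantee of SMVR is unavoidable. Weakening Lipschitz Jacobians to Hölder Jacobians makes the exponent of $\epsilon$ strictly worse.
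2. We prove that a guarantee free of $L$ must pay a factor $\tilde\Omega(\min\{d^2,d/\epsilon^2\})$ over the one-level rate.
3. We give matching algorithms. They evaluate the layers far more accurately than $\epsilon$ at polynomially many points, yet their total cost is that of one such evaluation, up to logarithms.

## 2. Related Work

We review convex compositional optimization, and then the work from which our tools come.

### 2.1. Convex Compositional Optimization

Wang et al. (2017) and Yang et al. (2019) analyze two-level and multi-level methods with smooth outer layers, imposing convexity conditions only on $F$. Their rates are slower than the one-level rates. Zhang & Lan (2020) and Jiang et al. (2022) close this gap under the two sets of assumptions described above. Later refinements of the multi-level theory (Jiang et al., 2025; 2026) still work with smooth layers. We know of no earlier lower bound that isolates the cost of dropping layerwise convexity.

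For smooth or Hölder layers, multi-level Monte Carlo (Hu et al., 2021; Paing & Jacot, 2026) is another route to upper bounds. In that setting, our main contribution is the lower bound.

### 2.2. Approximately Convex Optimization and Sampling

The closest work is that of Risteski & Li (2016), which builds on Singer & Vondrák (2015) and Belloni et al. (2015). They show that polynomially many value queries can tolerate an adversarial error of about
$$\delta_*=\max\{\epsilon/d,\ \epsilon^2/\sqrt d\},$$
and no more. Our complexity equals $1/\delta_*^2$. Our lower bound borrows their idea of hiding a convex function behind a radial one. We give an explicit Lipschitz version and realize it with an unbiased compositional oracle, using Bernoulli noise as in Arjevani et al. (2023). Their algorithms do not yield our upper bound, because simulating each query would already cost $1/\delta_*^2$ samples.

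Our methods use nested difference estimators (Zhang & Xiao, 2021) with reference points at many scales (Zhou et al., 2018; Arora et al., 2023). The second method combines the Gaussian augmentation of the proximal sampler (Lee et al., 2021) with the pseudo-marginal principle (Andrieu & Roberts, 2009). Its analysis adapts the entropy argument of Ascolani et al. (2024) for Gibbs samplers.

## 3. The Lower Bounds

We first fix the model and explain the obstacle. We then state the bounds, without and with smoothness. All proofs are in the appendix.

### 3.1. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Jacobians are transposed, so that $\nabla F=\nabla f_1\cdots\nabla f_K$. Let $y^0(w)=w$, $y^i(w)=f_i(y^{i-1}(w))$ and $F_*=\min F$. A tilde hides polylogarithmic factors.

**Definition 1.** An oracle call specifies a level $i$ and two points. It draws a fresh sample $\xi$ and returns the value and Jacobian of $f_i(\cdot;\xi)$ at both points. An algorithm is *$\epsilon$-optimal* on a class if $\mathbb E[F(\hat w)]-F_*\le\epsilon$ on every instance. Its *sample complexity* is its worst-case expected number of calls.

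This is the oracle that SMVR uses. Algorithms may be randomized and may query any level at any point.

**Assumption 1.** (Lipschitz layers) Each $f_i$ is $C^1$ and $1$-Lipschitz.

**Assumption 2.** (Bounded variance) Each $f_i(\cdot;\xi)$ is $C^1$. Its value and Jacobian are unbiased, and for all $x$,
$$\mathbb E\|f_i(x;\xi)-f_i(x)\|^2\le1,\qquad \mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|_{\rm F}^2\le1 .$$

**Assumption 3.** (Convex objective) $F$ is convex and has a minimizer $w_*$ with $\|w_*\|\le1$.

At fixed depth, other constants reduce to these by rescaling the layers. Integrating the Jacobian noise along a segment gives
$$\mathbb E\big\|f_i(x;\xi)-f_i(x';\xi)-f_i(x)+f_i(x')\big\|^2\le\|x-x'\|^2.\tag{2}$$
The next assumption is used only where stated.

**Assumption 4.** (Hölder Jacobians) For some $L\ge1$ and $\alpha\in(0,1]$, every layer satisfies $\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|^\alpha$.

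### 3.2. The Challenge

Consider $f_1(w)=(w,z_*)$, where $z_*$ is an unknown mean, and let $f_2$ be noiseless. With $O(1/\epsilon^2)$ samples we get $\hat z$ within $\epsilon$ of $z_*$. Then $f_2(\cdot,\hat z)$ is uniformly within $\epsilon$ of $F$. If $f_2$ were convex, $O(1/\epsilon^2)$ gradient steps on this function would finish the job.

Under Assumption 3, only the slice $z=z_*$ has to be convex. Nearby slices can have almost the same values and still hide the descent direction. The algorithm must then learn $z_*$ much more accurately than $\epsilon$.

### 3.3. Lipschitz Layers

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $d\ge1$, $0<\epsilon\le1/200$ and $\ell=\log(d/\epsilon)$. Every algorithm that is $\epsilon$-optimal under Assumptions 1–3 has sample complexity at least*
$$c\,\min\Big\{\frac{d^2}{\epsilon^2\ell^2},\ \frac{d}{\epsilon^4\ell}\Big\}.$$

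**Remark:** The hard instances have width at most $2d$ and are $\mathrm{poly}(d/\epsilon)$-smooth. When $d$ exceeds a large multiple of $\ell$, the bound holds for the inner samples alone, even if polynomially many outer calls are free.

### 3.4. Lower Bounds under Stronger Conditions

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $0<\epsilon\le c$, $N=(L/\epsilon)^{2/\alpha}$ and $d\ge2N\log(528N)$. Every algorithm that is $\epsilon$-optimal under Assumptions 1–4 has sample complexity at least $(cL/\epsilon)^{2/\alpha}$.*

**Remark:** The Jacobians of these instances are noiseless. For $\alpha=1$, they therefore also satisfy the mean-squared smoothness assumption of Jiang et al. (2022), with constant $L$. That paper treats $L$ as a constant, so there is no conflict with its result.

## 4. The Proposed Methods

Both methods maintain estimates of all layer values and transport them between nearby points.

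### 4.1. Value Estimators

A *table at $w$* is a tuple $u=(u^0,\dots,u^K)$ with $u^0=w$. Given an accuracy $\delta\le1$ and an integer $J\ge1$, set $\beta=\delta/(K(J+1))$. Let $\mathrm{RM}$ be a robust mean with error at most $\beta$, except with probability $p$. It is specified in Appendix C. We use two operations, each run for $i=1,\dots,K$.

- $\mathrm{Build}(w)$ sets $u^0=w$ and $u^i=\mathrm{RM}[f_i(u^{i-1};\xi)]$.
- $\mathrm{Move}(u,w')$ sets $u'^0=w'$ and $u'^i=u^i+\mathrm{RM}[f_i(u'^{i-1};\xi)-f_i(u^{i-1};\xi)]$.

Every table will come from one Build and at most $J$ Moves, with $J$ logarithmic. By (2), a Move of length $r$ costs roughly $1+r^2/\delta^2$ calls. We therefore need methods whose squared Move lengths have a polylogarithmic sum.

Both methods take $p=\epsilon^2/M$, where $M$ bounds the number of robust means computed. They also use a safeguard against rare failures, given in Lemma 4. Throughout, $\epsilon\le1/2$. The guarantees below have error $O(\epsilon)$ with an absolute constant, so rescaling $\epsilon$ makes the methods $\epsilon$-optimal.

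### 4.2. Multi-Scale Gradient Descent

For $t\ge1$, let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit set to zero.

> **Algorithm 1** (inputs $\epsilon,\delta,s$)
>
> Set $T=\lceil\epsilon^{-2}\rceil$, $J=\lceil\log_2T\rceil$, $b=\lceil K^2\epsilon^2/\delta^2\rceil$ and $w_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $u_t=\mathrm{Build}(0)$ if $t=0$, and $u_t=\mathrm{Move}(u_{\mathrm{pa}(t)},w_t)$ otherwise.
> 2. With fresh samples, define $\hat f_i(y)=u_t^i+\frac1b\sum_{k=1}^b\big[f_i(y;\xi^i_k)-f_i(u_t^{i-1};\xi_k^i)\big]$.
> 3. Draw $Z\sim\mathcal N(0,I_d)$ and compute $g_t=\nabla(\hat f_K\circ\cdots\circ\hat f_1)(w_t+sZ)$.
> 4. Let $w_{t+1}$ be the projection of $w_t-\epsilon g_t$ onto the unit ball.
>
> Return $\frac1T\sum_{t<T}w_t$.

Steps 2 and 3 together take one forward pass and $Kb$ calls.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 has expected error $O(\epsilon)$ in both of the following cases.*

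*(a) With $s=\epsilon/\sqrt d$ and $\delta=\epsilon^2/\sqrt d$, its sample complexity is $\tilde O(K^3d/\epsilon^4)$.*

*(b) Under Assumption 4, with $s=0$ and $\delta=(\epsilon/(KL))^{1/\alpha}$, its sample complexity is $\tilde O(K^3(KL/\epsilon)^{2/\alpha})$, independently of $d$.*

**Remark:** Part (b) matches Theorem 2, and part (a) matches Theorem 1 when $d\ge1/\epsilon^2$.

### 4.3. Multi-Scale Metropolis Sampling

For $d<1/\epsilon^2$ we must tolerate value errors of size $\tau=\epsilon/d$. Sampling from $e^{-F/\tau}$ tolerates a fixed perturbation of this size. However, the errors of our tables depend on the path taken. We therefore make the tables and their reference points part of the state of the Markov chain.

The state $\omega$ consists of points $a=(a_0,\dots,a_J)$ and tables $u_j$ at $a_j$. The tables are generated by
$$u_0=\mathrm{Build}(a_0),\qquad u_j=\mathrm{Move}(u_{j-1},a_j).\tag{3}$$
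With $a_{-1}=0$, the points are tied together by the energy
$$S(a)=\frac d2\sum_{j=0}^J2^j\|a_j-a_{j-1}\|^2 .$$
As a function of $a_j$, this equals $\frac{c_j}2\|a_j-m_j\|^2$ plus a constant. Here $c_j=3\cdot2^jd$ and $m_j=(a_{j-1}+2a_{j+1})/3$ for $j<J$, while $c_J=2^Jd$ and $m_J=a_{J-1}$. Define
$$W_j(\omega)=\exp\Big(-\frac{u_J^K}{\tau}-\frac{c_j\|a_j-m_j\|^2}{2(d+1)}\Big).$$

> **Algorithm 2** (input $\epsilon$)
>
> Set $x=0$. For $\eta=1,\frac12,\frac14,\dots$, ending with the first $\eta\le\epsilon$:
>
> 1. Set $\delta=\tau=\eta/d$, $J=\lceil\log_2(2/\tau^2)\rceil$ and $n=\lceil12e^6(J+1)2^J\log(16(J+1))\rceil$.
> 2. Draw $a_j\sim\mathcal N(x,I_d/(2^jd))$ independently, and generate the tables by (3).
> 3. Repeat $n$ times:
>    - Choose $j\in\{0,\dots,J\}$ with probability proportional to $2^j$.
>    - Form $\omega'$ by drawing $a_j'\sim\mathcal N(m_j,(1+1/d)I_d/c_j)$ and regenerating $u_j,\dots,u_J$ by (3).
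>    - Replace $\omega$ by $\omega'$ with probability $\min\{1,W_j(\omega')/W_j(\omega)\}$.
> 4. Set $x=a_J$.
>
> Return $x$.

Updating level $j$ costs about $2^{J-j}$ calls and happens with probability about $2^{j-J}$. All scales thus receive about the same share of the samples.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 2 has expected error $O(\epsilon)$ and sample complexity $\tilde O(K^3d^2/\epsilon^2)$.*

**Remark:** Theorems 1, 3(a) and 4 give the complexity $\tilde\Theta(\min\{d^2/\epsilon^2,d/\epsilon^4\})$ for every fixed $K\ge2$. Algorithm 2 reads only function values. For $d\le1/\epsilon^2$, Jacobians can therefore save at most logarithmic factors in the worst case.

## 5. Conclusion

Assuming convexity only of the overall objective has a price that one-level lower bounds do not show. Up to logarithms, it is a factor $L^2$ for smooth layers in high dimension, and a factor $\min\{d^2,d/\epsilon^2\}$ for Lipschitz layers in dimension $d$. We have not determined the optimal dependence on $K$, or the complexity when $L$ and $d$ are both restricted to intermediate ranges.

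## References

- Andrieu, C. and Roberts, G. O. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 2009.
- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Ascolani, F., Lavenant, H., and Zanella, G. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Belloni, A., Liang, T., Narayanan, H., and Rakhlin, A. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
- Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
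- Hu, Y., Chen, X., and He, N. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- Jiang, W., Wang, B., Wang, Y., Zhang, L., and Yang, T. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.
- Jiang, W., et al. Revisiting stochastic multi-level compositional optimization. *IEEE TPAMI*, 2025.
- Jiang, W., Yan, R., Yang, S., Wan, Y., Zhang, L., and Li, Z. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Paing, A. and Jacot, A. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
- Risteski, A. and Li, Y. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
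- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.
- Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- Yang, S., Wang, M., and Fang, E. X. Multilevel stochastic gradient methods for nested composition optimization. *SIAM J. Optim.*, 2019.
- Zhang, J. and Xiao, L. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.
- Zhang, Z. and Lan, G. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.
- Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A. Proof of Theorem 1

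We prove two lemmas and then assemble the instance. It suffices to use at most two levels, since noiseless identity layers can be appended.

Fix $\gamma,\sigma\in(0,1)$. For a unit vector $\theta\in\mathbb R^d$, call $x$ *$\theta$-typical* if $|\langle\theta,x\rangle|\le\gamma\|x\|$. For fixed $x$ and uniformly random $\theta$, this fails with probability at most $2e^{-d\gamma^2/2}$ (Ball, 1997, Lemma 2.2). If $v$ is a unit vector and $z$ is $v$-typical, then
$$\|z-\sigma v\|^2\ge\|z\|^2-2\sigma\gamma\|z\|+\sigma^2\ge\sigma^2(1-\gamma^2).\tag{4}$$

Our instances are indexed by unit vectors $\theta,v\in\mathbb R^d$. The inner layer is
$$f_1(w;\xi)=(w,\ \xi v/\sigma),\qquad \xi\sim\mathrm{Bernoulli}(\sigma^2).$$
Its mean is $f_1(w)=(w,\sigma v)$, and it satisfies Assumptions 1 and 2. The outer layer $f_2=h_{\theta,v}$ is noiseless.

**Lemma 1.** *Suppose the following hold for all $\theta,v$.*

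*(i) Whenever $x$ is $\theta$-typical and $z$ is $v$-typical, $h_{\theta,v}$ agrees near $(x,z)$ with a function $h_0$ that does not depend on $\theta,v$.*

*(ii) Every $\theta$-typical $w$ has $F(w)-F_*>2\epsilon$.*

*Let $n=1/(64\sigma^2)$, and let $Q\ge1$ satisfy $d\gamma^2\ge2\log(528Q)$. Then no algorithm is $\epsilon$-optimal on this family while making, in expectation on each instance, at most $n$ inner calls and at most $Q$ outer calls.*

*Proof.* Take an algorithm with these budgets, and draw $\theta,v$ independently and uniformly. Define the *null run* by using the same internal randomness, answering inner calls with $\xi=0$, and answering outer calls with $h_0$. Stop it before it exceeds $8n$ inner or $8Q$ outer calls. The null run is independent of $(\theta,v)$.

Each of the following four events has probability at most $1/8$.

- Some $x$-part or $z$-part of an outer query in the null run, or its output, is atypical. There are at most $32Q+1$ such vectors, and $66Qe^{-d\gamma^2/2}\le1/8$.
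- One of the first $\lfloor8n\rfloor$ inner samples has $\xi=1$.
- The real run makes more than $8n$ inner calls.
- The real run makes more than $8Q$ outer calls.

If none occurs, then by (i) and induction the two runs coincide. The output is then $\theta$-typical. By (ii), the error averaged over $(\theta,v)$ exceeds $\epsilon$. ∎

**Lemma 2.** *Let $d\ge2$ and $\gamma,\eta\in(0,1/10]$. Set $\rho=\gamma+\eta$ and $\kappa=3\eta\gamma\rho$, and define*
$$G(x)=\min_{0\le\lambda\le1}\Big\{\big(\|x-\lambda\theta\|-(1-\lambda)\rho\big)_+-\eta\lambda\Big\}.$$
*Then $G$ is convex and $1$-Lipschitz, $G(\theta)=-\eta$, and $G(x)\ge\|x\|-1-\eta$. There is a $1$-Lipschitz function $R$, independent of $\theta$, such that every $\theta$-typical $x$ satisfies*
$$G(x)\ge-2\eta/5,\qquad |G(x)-R(x)|\le\kappa .$$

*Proof.* The expression in braces is jointly convex in $(x,\lambda)$ and $1$-Lipschitz in $x$. It is at least $-\eta$, with equality at $(\theta,1)$, and it is at least $\|x\|-1-\eta$. This proves the first claims.

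Let $R(x)=G(\|x\|\theta^\perp)$, where $\theta^\perp$ is a unit vector orthogonal to $\theta$. This function is $1$-Lipschitz and does not depend on $\theta$.

Take a typical $x$, and write $r=\|x\|$ and $t=\langle\theta,x\rangle$. The expression in braces equals $\max\{\varphi(\lambda),-\eta\lambda\}$, where
$$\varphi(\lambda)=\|x-\lambda\theta\|+\gamma\lambda-\rho .$$
Typicality gives $\|x-\lambda\theta\|\ge r-\gamma\lambda$, so $\varphi(\lambda)\ge\varphi(0)$ on $[0,1]$. Being convex, $\varphi$ is nondecreasing there. The same reasoning applies to the typical point $r\theta^\perp$.

If $r\ge\rho$, it follows that $G(x)=r-\rho=R(x)$, which is nonnegative.

If $r<\rho$, then $\varphi(0)<0$ and $\varphi(1)\ge-\eta$. The minimum is attained at the point $\lambda_*>0$ where the two terms cross. Thus $G(x)=-\eta\lambda_*$ and $\|x-\lambda_*\theta\|=(1-\lambda_*)\rho$. In particular, $\lambda_*\le r+\rho\le2/5$. Solving the quadratic equation gives
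$$\lambda_*=\frac{t-\rho^2+\sqrt{(t-\rho^2)^2+(1-\rho^2)(\rho^2-r^2)}}{1-\rho^2}.$$
This expression is $3$-Lipschitz in $t$, and $t=0$ corresponds to $R(x)$. Hence $|G(x)-R(x)|\le3\eta|t|\le\kappa$. ∎

We now prove the theorem. Set $Q=d^2/\epsilon^2$, $\gamma^2=2\log(528Q)/d$ and $\eta=20\epsilon$. Note that $\log(528Q)=\Theta(\ell)$.

**Case $\gamma\le1/10$.** Take $G,R,\kappa$ from Lemma 2, so that $\kappa\le3\eta/50$. Set $\sigma=9\kappa$ and
$$D(z)=(\|z-\sigma v\|-\kappa)_+,\qquad H(x,z)=\operatorname{median}\{G(x)-D(z),\ R(x),\ G(x)+D(z)\}.$$
Let $\bar H$ be the average of $H$ over balls of radius $\kappa$ in $\mathbb R^{2d}$, and define
$$h_{\theta,v}(x,z)=\tfrac14\bar H(2x,z).$$

*Regularity.* The function $H$ is $\sqrt2$-Lipschitz, so $h_{\theta,v}$ is $1$-Lipschitz. By the divergence theorem, $\nabla\bar H(y)=\frac{2d}\kappa\mathbb E[H(y+\kappa\zeta)\zeta]$ for $\zeta$ uniform on the unit sphere. Hence $\nabla h_{\theta,v}$ is $O(d/\kappa)$-Lipschitz.

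*Convexity.* We have $H(x,z)=G(x)$ whenever $\|z-\sigma v\|\le\kappa$. So $4F(w)$ is an average of translates of $G(2w)$. It is convex, and $|4F(w)-G(2w)|\le\kappa$. In particular, $4F(\theta/2)\le-\eta+\kappa<0$, while $4F(w)\ge1-\eta-\kappa>0$ for $\|w\|\ge1$. Thus Assumption 3 holds.

*Condition (ii).* For typical $w$,
$$F(w)-F_*\ge\tfrac14(3\eta/5-2\kappa)\ge0.12\,\eta=2.4\,\epsilon.$$

*Condition (i).* Let $x$ and $z$ be typical. By (4), $\|z-\sigma v\|\ge8\kappa$. On the ball of radius $2\kappa$ around $(2x,z)$, we have $D\ge5\kappa$ and $|G-R|\le5\kappa$. Therefore $H=R$ on this ball. Near $(2x,z)$, the function $\bar H$ equals the corresponding average of $R$, which does not depend on $\theta,v$.

By Lemma 1, the sample complexity is at least $\min\{Q,1/(64\sigma^2)\}$. Since $\sigma=540\,\epsilon\gamma(\gamma+20\epsilon)$ and $\gamma^2=\Theta(\ell/d)$, this is the claimed bound.

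**Case $\gamma>1/10$.** Here $d=O(\ell)$, so the classical $\Omega(1/\epsilon^2)$ bound suffices. We check it within our class. Let $\phi_m(w)=8\epsilon\sqrt{1+(w_1-m)^2}$, where $w_1$ is the first coordinate. For $m=\pm1$, use the one-level oracle
$$\phi_0+\xi(\phi_m-\phi_0)/p_0,\qquad\xi\sim\mathrm{Bernoulli}(p_0),\quad p_0=64\epsilon^2.$$
Both $|\phi_m-\phi_0|$ and $\|\nabla\phi_m-\nabla\phi_0\|$ are at most $8\epsilon$, so Assumptions 1–3 hold.

Suppose an algorithm makes at most $1/(16p_0)$ calls in expectation. With probability at least $1/2$, it stops within $1/(4p_0)$ calls and sees only $\xi=0$. This event, and the output on it, do not depend on $m$. At any point, the error averaged over $m=\pm1$ is at least $8(\sqrt2-1)\epsilon>3\epsilon$. So the algorithm is not $\epsilon$-optimal. ∎

## B. Proof of Theorem 2

We apply Lemma 1 to a different outer layer. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Fix a convex $C^2$ function $q$ with $q(y)=y_+$ for $|y|\ge1$. Then
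$$\mathcal M(a,a')=a'+q(a-a')$$
is convex and nondecreasing in each argument. It is at least $\max\{a,a'\}$, with equality when $|a-a'|\ge1$.

For $\kappa\le1/10$, set $\gamma=\kappa$ and $\sigma=3\kappa$, and define
$$t(x,z)=\langle\theta,x\rangle\Big[1-\chi\Big(\frac{\langle\theta,x\rangle}\kappa\Big)\Big(1-\chi\Big(\frac{\|z-\sigma v\|}\kappa\Big)\Big)\Big],$$
$$B(x)=\sqrt{1+100\|x\|^2}-3,\qquad h_{\theta,v}(x,z)=50\epsilon\,\mathcal M\big(-t(x,z),B(x)\big).$$

*Regularity.* The map $(a,y)\mapsto a\chi(a)(1-\chi(\|y\|))$ has gradient and Hessian bounded by an absolute constant, and so does $B$. By rescaling, $\|\nabla t\|=O(1)$ and $\|\nabla^2t\|=O(1/\kappa)$. Hence there is an absolute $C_0\ge1$ with $\|\nabla h_{\theta,v}\|\le C_0\epsilon$ and $\|\nabla^2h_{\theta,v}\|\le C_0\epsilon/\kappa$. It follows that
$$\|\nabla h_{\theta,v}(y)-\nabla h_{\theta,v}(y')\|\le2C_0\epsilon\min\{1,\|y-y'\|/\kappa\}\le2C_0\epsilon\kappa^{-\alpha}\|y-y'\|^\alpha .$$
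Take $c=1/(48C_0)$ and $\kappa=(2C_0\epsilon/L)^{1/\alpha}$. For $\epsilon\le c$ we have $\kappa\le1/10$, and Assumptions 1, 2 and 4 hold.

*Convexity.* The objective $F(w)=50\epsilon\,\mathcal M(-\langle\theta,w\rangle,B(w))$ is convex, and $F(\theta/10)=-5\epsilon$. If $\|x\|>1/2$, then $B(x)\ge\|x\|+1\ge|t(x,z)|+1$, so $h_{\theta,v}(x,z)=50\epsilon B(x)>0$. Thus Assumption 3 holds.

*Condition (i).* Take $h_0(x,z)=50\epsilon\,\mathcal M(0,B(x))$. It agrees with $h_{\theta,v}$ wherever $\|x\|>1/2$. Now let $\|x\|\le1/2$, with $x$ and $z$ typical. Then $|\langle\theta,x\rangle|\le\kappa/2$, and $\|z-\sigma v\|>2\kappa$ by (4). So $t=0$ near $(x,z)$.

*Condition (ii).* A typical $w$ with $\|w\|\le1/2$ has $F(w)\ge-25\epsilon\kappa\ge-2.5\epsilon$. Any $w$ of larger norm has $F(w)>0$. In both cases $F(w)-F_*\ge2.5\epsilon$.

Apply Lemma 1 with $Q=\kappa^{-2}\le N$. The sample complexity is at least $1/(576\kappa^2)\ge(cL/\epsilon)^{2/\alpha}$. ∎

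## C. Proof of Theorem 3

We first analyze the value estimators, which Theorem 4 also uses.

The robust mean is the median-of-means rule of Nemirovski & Yudin (1983). For a random vector with variance at most $\varsigma^2$, form $\lceil8\log(1/p)\rceil$ independent averages, each of $1+\lceil36\varsigma^2/\beta^2\rceil$ samples. Return the first average that is within $2\beta/3$ of more than half of them. If there is none, return the first average.

By Chebyshev's and Hoeffding's inequalities, with probability at least $1-p$ more than half of the averages are within $\beta/3$ of the mean. The result is then within $\beta$ of the mean. Build uses $\varsigma=1$. Move uses $\varsigma=\|u'^{i-1}-u^{i-1}\|$, which is valid by (2).

In the *ideal run*, any robust mean with error above $\beta$ is replaced by the true mean. This is only a device for the analysis. Let $\Lambda=K^3(J+1)^2\log(1/p)$.

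**Lemma 3.** *In the ideal run, a table at $w$ obtained from one Build and at most $J$ Moves satisfies*
$$\sum_{i=1}^K\|u^i-f_i(u^{i-1})\|\le\delta,\qquad\max_i\|u^i-y^i(w)\|\le\delta .$$
*Build costs $O(\Lambda/\delta^2)$ calls. A Move between such tables at $w$ and $w'$ costs $O(\Lambda(1+\|w-w'\|^2/\delta^2))$ calls.*

*Proof.* After Build, each residual $u^i-f_i(u^{i-1})$ has norm at most $\beta$. Each Move changes it by at most $\beta$. This gives the first inequality, and the second follows because the layers are $1$-Lipschitz. In a Move we therefore have $\varsigma\le\|w-w'\|+2\delta$. Summing the sample sizes over the $K$ levels gives the costs. ∎

**Lemma 4.** *Suppose the ideal run has expected error $O(\epsilon)$, satisfies $\mathbb E\|\hat w\|^2=O(1)$, and makes at most $N$ calls in expectation. Add the following safeguard: return $0$ if the number of calls is about to exceed $N/\epsilon$, or if $\|\hat w\|>1/\epsilon$. Then the real run has expected error $O(\epsilon)$ and makes at most $2N$ calls in expectation.*

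*Proof.* By Markov's inequality, the safeguard acts in the ideal run with probability $O(\epsilon)$. The error is then $F(0)-F_*\le1$. The real and ideal runs differ with probability at most $Mp=\epsilon^2$. On that event, the error is at most $1+1/\epsilon$ and the cost is at most $N/\epsilon$. ∎

From now on we analyze ideal runs. Let $\bar F(w)=\mathbb EF(w+sZ)$. In both cases of the theorem, $\bar F$ is convex and $F\le\bar F\le F+\epsilon$. Also $\delta\le\epsilon$, so $b\ge K^2$.

**Lemma 5.** *Conditionally on everything up to the construction of $u_t$,*
$$\mathbb E\|g_t\|^2\le8,\qquad\|\mathbb Eg_t-\nabla\bar F(w_t)\|\le3\epsilon .$$

*Proof.* Drop the index $t$. For fixed $x$, let $\hat y^0=x$ and $\hat y^i=\hat f_i(\hat y^{i-1})$. Given the batches of earlier levels, Assumptions 1 and 2 yield
$$\mathbb E\|\nabla\hat f_i(\hat y^{i-1})\|^2\le(1+b^{-1/2})^2.$$
Conditioning level by level gives $\mathbb E\|g\|^2\le(1+1/K)^{2K}\le8$.

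In case (b), we have $x=w$ and $\hat y^i=u^i$. The batches are independent, so $\mathbb Eg=\prod_i\nabla f_i(u^{i-1})$. Replace one factor at a time and use Lemma 3. This gives $\|\mathbb Eg-\nabla F(w)\|\le KL\delta^\alpha=\epsilon$.

In case (a), write
$$\hat y^i=u^i+f_i(\hat y^{i-1})-f_i(u^{i-1})+\zeta^i .$$
By (2), the noise $\zeta^i$ is conditionally centered, with second moment at most $\|\hat y^{i-1}-u^{i-1}\|^2/b$. Hence
$$\mathbb E\|\hat y^i-u^i\|^2\le(1+1/b)^i\|x-w\|^2\le4\|x-w\|^2 .$$
The same identity gives
$$\|\hat y^i-y^i(x)\|\le\|\hat y^{i-1}-y^{i-1}(x)\|+\|u^i-f_i(u^{i-1})\|+\|\zeta^i\| .$$
Let $\psi=\hat f_K\circ\cdots\circ\hat f_1-F$. Summing over $i$, we obtain
$$(\mathbb E\psi(x)^2)^{1/2}\le\delta+2K\|x-w\|/\sqrt b .$$
Since $Z$ is independent of the batches and $\mathbb E\|sZ\|^2=\epsilon^2$, this implies $\mathbb E\psi(w+sZ)^2\le9\delta^2$.

For almost every choice of batches, $\psi$ is $C^1$, and both $\psi(w+sZ)$ and $\nabla\psi(w+sZ)$ are square integrable in $Z$. Gaussian integration by parts therefore applies. For every unit vector $v$, it gives
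$$|\langle v,\mathbb Eg-\nabla\bar F(w)\rangle|=\frac1s\big|\mathbb E[\psi(w+sZ)\langle v,Z\rangle]\big|\le\frac{3\delta}s=3\epsilon .\qquad∎$$

**Lemma 6.** *The output has expected error at most $12\epsilon$, and*
$$\sum_{t=1}^{T-1}\mathbb E\|w_t-w_{\mathrm{pa}(t)}\|^2=O(\log^2T).$$

*Proof.* Let $x$ lie in the unit ball and be determined before $g_t$ is drawn. By Lemma 5 and the convexity of $\bar F$,
$$\mathbb E\langle g_t,w_t-x\rangle\ge\mathbb E[F(w_t)-F(x)]-7\epsilon.$$
Projection is nonexpansive, so
$$\mathbb E\|w_{t+1}-x\|^2\le\mathbb E\|w_t-x\|^2-2\epsilon\big(\mathbb E[F(w_t)-F(x)]-11\epsilon\big).$$
Write $\Delta_t=\mathbb EF(w_t)-F_*$. Summing with $x=w_*$, and then with $x=w_r$, gives
$$\frac1{t+1}\sum_{i=0}^t\Delta_i\le\frac1{2\epsilon(t+1)}+11\epsilon,\tag{5}$$
$$\mathbb E\|w_{t+1}-w_r\|^2\le2\epsilon\sum_{i=r}^t(\Delta_r-\Delta_i+11\epsilon).\tag{6}$$
The first claim follows from (5) and convexity.

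Next we bound each $\Delta_t$ by the suffix argument of Shamir & Zhang (2013). Fix $t<T$, and let $A_r$ be the average of $\Delta_r,\dots,\Delta_t$. The left side of (6) is nonnegative, so $A_r\le\Delta_r+11\epsilon$. For $r<t$,
$$(t-r)A_{r+1}=(t-r+1)A_r-\Delta_r\le(t-r)A_r+11\epsilon .$$
Divide by $t-r$, sum over $r$, and bound $A_0$ by (5). This gives
$$\Delta_t\le\frac1{2\epsilon(t+1)}+11\epsilon(2+\log T).$$
Substituting into (6), we get
$$\mathbb E\|w_{r+k}-w_r\|^2\le\frac k{r+1}+22\epsilon^2k(3+\log T).$$

Fix a power of two $k$. The indices with $t-\mathrm{pa}(t)=k$ have $\mathrm{pa}(t)=2km$, where $0\le m\le T/(2k)$. The term $m=0$ contributes at most $1$, since $w_0=0$. The other terms contribute at most
$$\sum_{1\le m\le T}\frac1{2m}+11\epsilon^2T(3+\log T)=O(\log T).$$
There are $O(\log T)$ values of $k$, which proves the second claim. ∎

To finish, note that each $t<T$ has at most $J$ nonzero binary digits. Lemma 3 therefore applies to every table. By Lemma 6, the expected number of calls is
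$$O\big(\Lambda T+\Lambda\delta^{-2}\log^2T\big)+TKb=\tilde O(K^3/\delta^2).$$
Lemma 4, with $M=KT$, completes the proof. ∎

## D. Proof of Theorem 4

We analyze one stage of the ideal run, conditionally on its starting point $x$. Define
$$U(a)=S(a)+\frac{F(a_J)-F_*}\tau,\qquad\nu(da)\propto e^{-U(a)}\,da .$$
Let $\nu^+$ be the law of the state obtained by drawing $a\sim\nu$ and generating ideal tables by (3). The chain will preserve
$$\pi(d\omega)\propto\exp\Big(-\frac{u_J^K-F(a_J)}\tau\Big)\,\nu^+(d\omega).$$
Lemma 3 gives $|u_J^K-F(a_J)|\le\tau$. So the density $d\pi/d\nu^+$ varies by a factor of at most $e^2$. In particular, for any law $\mu$, the divergences $\mathrm{KL}(\mu\|\pi)$ and $\mathrm{KL}(\mu\|\nu^+)$ differ by at most $2$.

Write $a_{-j}$ for all the points except $a_j$. The next lemma follows the argument of Ascolani et al. (2024), with a different step length in each block.

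**Lemma 7.** *Let $\mu$ be a law of $a$ with $\mathrm{KL}(\mu\|\nu)<\infty$. Set $D_j(\mu)=\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu_{-j}\|\nu_{-j})$, where the subscript denotes the marginal of $a_{-j}$. Then*
$$\mathrm{KL}(\mu\|\nu)\le6(J+1)\sum_{j=0}^J2^jD_j(\mu).$$

*Proof.* The functional $D_j$ is a conditional relative entropy. It is convex in $\mu$ and vanishes at $\nu$. Relative entropy is also lower semicontinuous. By mixing $\mu$ with a vanishing fraction of $\nu$, we may thus assume that $\mu$ has a positive density.

Cauchy–Schwarz gives $\|a_j\|^2\le2\sum_i2^i\|a_i-a_{i-1}\|^2=4S(a)/d$. So the quadratic form $S$ is $\lambda$-strongly convex, with $\lambda=d/(2(J+1))$. Set $t_j=\lambda/c_j$. Then $t_j\le1/2$ and $1/t_j\le6(J+1)2^j$.

Order the scalar coordinates, and let $\mathcal T$ be the Knothe–Rosenblatt map from $\mu$ to $\nu$. Its $k$-th component is the $k$-th conditional distribution function of $\mu$, followed by the corresponding conditional quantile function of $\nu$. The conditional densities of $\nu$ are positive and continuous. Hence $\mathcal T$ is triangular, and each component is increasing and locally absolutely continuous in its own coordinate. Differentiating gives, almost everywhere,
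$$\prod_k\partial_k\mathcal T_k(a)=\frac{\mu(a)}{\nu(\mathcal Ta)}.\tag{7}$$

Let $\Delta=\mathcal Ta-a$, with blocks $\Delta_j$. Let $\mathcal T^{(j)}$ replace $a_j$ by $a_j+t_j\Delta_j$ and keep the other blocks. Denote the image of $\mu$ under this map by $\mu^{(j)}$. The map is triangular, and each component is an increasing bijection in its own coordinate, with derivative at least $1/2$. One-dimensional changes of variables and Fubini's theorem give
$$\mu^{(j)}(\mathcal T^{(j)}a)\prod_{k\in\text{block }j}(1-t_j+t_j\partial_k\mathcal T_k)=\mu(a).$$

Put $r=\log\frac\mu\nu(a)$ and $r_j=\log\frac{\mu^{(j)}}\nu(\mathcal T^{(j)}a)$. Using the convexity of $F$, the concavity of the logarithm, and $c_jt_j=\lambda$, we obtain
$$\frac{r_j-r}{t_j}\le\langle\nabla_jS(a),\Delta_j\rangle+\frac\lambda2\|\Delta_j\|^2+\mathbf 1_{j=J}\frac{F(a_J+\Delta_J)-F(a_J)}\tau-\sum_{k\in\text{block }j}\log\partial_k\mathcal T_k .$$
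Sum over $j$. The strong convexity of $S$ and (7) yield
$$\sum_j\frac{r_j-r}{t_j}\le U(\mathcal Ta)-U(a)-\log\frac{\mu(a)}{\nu(\mathcal Ta)}=-r .$$

Now integrate against $\mu$. The function $r$ and the negative part of each $r_j$ are integrable. Since $\mu^{(j)}$ and $\mu$ have the same marginal on $a_{-j}$,
$$\mathbb Er_j=\mathrm{KL}(\mu^{(j)}\|\nu)\ge\mathrm{KL}(\mu_{-j}\|\nu_{-j}).$$
Therefore $\mathrm{KL}(\mu\|\nu)\le\sum_jD_j(\mu)/t_j$. ∎

An update of level $j$ leaves $\Phi_j=(a_{-j},u_0,\dots,u_{j-1})$ unchanged. For laws $\mu,\pi'$ of the state, let $C_j(\mu\|\pi')$ be their conditional relative entropy given $\Phi_j$. It equals $\mathrm{KL}(\mu\|\pi')$ minus the divergence between their marginals on $\Phi_j$.

**Lemma 8.** *If $\mathrm{KL}(\mu\|\pi)<\infty$, then*
$$\mathrm{KL}(\mu\|\pi)\le6e^2(J+1)\sum_{j=0}^J2^jC_j(\mu\|\pi).$$

*Proof.* We first treat $\nu^+$. Let $\mu^a$ be the marginal of $a$. Under $\nu^+$, the point $a_j$ is independent of $u_0,\dots,u_{j-1}$ given $a_{-j}$. Data processing and convexity give
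$$C_j(\mu\|\nu^+)\ge\mathbb E_\mu\,\mathrm{KL}\big(\mu(da_j\mid\Phi_j)\,\|\,\nu(da_j\mid a_{-j})\big)\ge D_j(\mu^a).$$
Since $\Phi_0=a_{-0}$, we also have
$$C_0(\mu\|\nu^+)=D_0(\mu^a)+\big[\mathrm{KL}(\mu\|\nu^+)-\mathrm{KL}(\mu^a\|\nu)\big],$$
where the bracket is nonnegative. With Lemma 7, these relations imply
$$\mathrm{KL}(\mu\|\nu^+)\le6(J+1)\sum_j2^jC_j(\mu\|\nu^+).\tag{8}$$

We pass to $\pi$ by the perturbation argument of Holley & Stroock (1987). Let $\mathcal B(y,y')=y\log(y/y')-y+y'\ge0$. For any reference law $\pi'$ and density $\varphi=d\mu/d\pi'$,
$$\mathrm{KL}(\mu\|\pi')=\inf_{\psi\text{ constant}}\mathbb E_{\pi'}\mathcal B(\varphi,\psi),\qquad C_j(\mu\|\pi')=\inf_{\psi=\psi(\Phi_j)}\mathbb E_{\pi'}\mathcal B(\varphi,\psi).$$
The minimizers are the mean and the conditional mean of $\varphi$. Both expressions are homogeneous in $\varphi$, so (8), written in this form, also holds for unnormalized $\varphi$. Apply it to $\varphi=d\mu/d\pi$. Because $\mathcal B\ge0$, changing the measure from $\nu^+$ to $\pi$ on both sides loses a factor of at most $e^2$. ∎

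**Lemma 9.** *Let $P$ be the kernel of one iteration in step 3. If $\mathrm{KL}(\mu\|\pi)<\infty$, then*
$$\mathrm{KL}(\mu P\|\pi)\le\Big(1-\frac1{12e^6(J+1)2^J}\Big)\mathrm{KL}(\mu\|\pi).$$

*Proof.* Fix $j$ and $\Phi_j$. The proposal law $q_j$ depends only on $\Phi_j$. Its table kernels are the same as those in $\nu^+$. Comparing the Gaussian factors, we find
$$\pi(d\omega\mid\Phi_j)\propto W_j(\omega)\,q_j(d\omega).$$
So the update $P_j$ of level $j$ is an independence Metropolis step for this conditional law, and it preserves $\pi$.

Let $\rho=\sqrt{c_j/(d+1)}\,\|a_j-m_j\|$, so that $\mathbb E_{q_j}\rho^2=1$. Let $\bar a=a_J$ if $j<J$, and $\bar a=m_J$ if $j=J$. This point is determined by $\Phi_j$. Since $2^J\ge2/\tau^2$, we have $\|a_J-\bar a\|\le\tau\rho$ in both cases. Therefore $|u_J^K-F(\bar a)|\le\tau(1+\rho)$.

The rescaled weight $\tilde W=W_je^{F(\bar a)/\tau}$ thus satisfies
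$$-1-\rho-\rho^2/2\le\log\tilde W\le1+\rho-\rho^2/2\le3/2 .$$
By Jensen's inequality, $\mathbb E_{q_j}\tilde W\ge e^{-5/2}$. The acceptance probability is at least $e^{-3/2}\tilde W(\omega')$. Consequently $P_j\ge e^{-4}\Gamma_j$, where the kernel $\Gamma_j$ resamples exactly from $\pi(\cdot\mid\Phi_j)$.

Write $P_j=e^{-4}\Gamma_j+(1-e^{-4})P_j'$. Then $P_j'$ is a Markov kernel that preserves $\pi$. Also $\mathrm{KL}(\mu\Gamma_j\|\pi)=\mathrm{KL}(\mu\|\pi)-C_j(\mu\|\pi)$. Convexity and data processing give
$$\mathrm{KL}(\mu P_j\|\pi)\le\mathrm{KL}(\mu\|\pi)-e^{-4}C_j(\mu\|\pi).$$
Level $j$ is chosen with probability at least $2^{j-J-1}$. Averaging over $j$ and applying Lemma 8 proves the claim. ∎

**Lemma 10.** *Let $\Psi\ge0$ be convex on $\mathbb R^m$, and let $\nu_\Psi\propto e^{-\Psi}$ be a probability measure. For every law $\mu$ and point $y_0$,*
$$\mathbb E_\mu\Psi\le2\,\mathrm{KL}(\mu\|\nu_\Psi)+2m\log2+\Psi(y_0).$$

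*Proof.* By convexity, $e^{-\Psi(y)/2}\le e^{\Psi(y_0)/2}e^{-\Psi((y+y_0)/2)}$. Integrating gives $\mathbb E_{\nu_\Psi}e^{\Psi/2}\le2^me^{\Psi(y_0)/2}$. Now use the variational inequality $\mathbb E_\mu[\Psi/2]\le\mathrm{KL}(\mu\|\nu_\Psi)+\log\mathbb E_{\nu_\Psi}e^{\Psi/2}$. ∎

We now prove the theorem. Let $\mu_t$ be the law of the state after $t$ iterations, and define
$$V_\eta(y)=\frac{F(y)-F_*}\eta+\frac{\|y\|^2}4 .$$

**Initial divergence.** The map $a\mapsto(a_j-a_{j-1})_j$ has determinant one. So the differential entropy of the initial points equals $\log\int e^{-S}+(J+1)d/2$, which exceeds $\log\int e^{-U}$. The initial tables have the same conditional law as under $\nu^+$. Hence
$$\mathrm{KL}(\mu_0\|\nu^+)\le\mathbb E_{\mu_0}U\le\frac d2\big(\|x\|^2+1+3J\big)+\frac{F(x)-F_*}\tau+1 ,$$
where we used $\mathbb E\|a_J-x\|\le2^{-J/2}\le\tau$. It follows that
$$\mathrm{KL}(\mu_0\|\pi)\le d\big(2V_\eta(x)+4(J+1)\big).\tag{9}$$
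By Lemma 9, this bound holds for every $\mu_t$. The choice of $n$ reduces it by a factor $16(J+1)$, so
$$\mathrm{KL}(\mu_n\|\pi)\le d\big(V_\eta(x)/8+1/4\big).$$

**Accuracy.** Under $\nu$, the marginal of $a_J$ is proportional to $e^{-\Psi}$, where
$$\Psi(y)=\frac{F(y)-F_*}\tau+\frac{d\|y\|^2}{2\sum_{j=0}^J2^{-j}} .$$
We have $\Psi\ge dV_\eta$ and $\Psi(w_*)\le d/2$. Data processing and Lemma 10 give
$$\mathbb E_{\mu_n}V_\eta(a_J)\le\frac2d\big(\mathrm{KL}(\mu_n\|\pi)+2\big)+2\le\frac{V_\eta(x)}4+7 .$$
Initially $V_1(0)\le1$, and always $V_{\eta/2}\le2V_\eta$. By induction, every stage starts with $\mathbb EV_\eta\le28$ and ends with $\mathbb EV_\eta\le14$. The output therefore has expected error at most $14\epsilon$ and satisfies $\mathbb E\|\hat w\|^2\le56$.

**Cost.** Apply Lemma 10 to $U$ at $(w_*,\dots,w_*)$, where $U\le d/2$. Together with (9), this gives
$$\mathbb E_{\mu_t}S\le\mathbb E_{\mu_t}U=O\big(d(V_\eta(x)+J)\big)$$
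for every $t$. After averaging over $x$, the bound is $O(dJ)$.

The level $j$ is chosen independently of the state. Given $j$ and the state, the proposal satisfies $\mathbb E S(a')\le S(a)+(d+1)/2$. The squared lengths of the regenerated Moves sum to at most $2^{1-j}S(a')/d$. By Lemma 3, an update of level $j$ costs
$$O\big(\Lambda J(1+2^{-j}\tau^{-2})\big)$$
calls in expectation, including the Build when $j=0$.

Level $j$ has probability at most $2^{j-J}$, and $2^{-J}\le\tau^2$. So one iteration costs $O(\Lambda J^2)$ calls in expectation. The initialization costs $O(\Lambda J\tau^{-2})$. The whole stage thus costs
$$O(\Lambda J^2n)=\tilde O(K^3d^2/\eta^2).$$
Summing over the stages gives $\tilde O(K^3d^2/\epsilon^2)$.

Finally, each stage computes at most $(n+1)(J+1)K$ robust means, so $M$ is polynomial in $K$, $d$ and $1/\epsilon$. Lemma 4 completes the proof. ∎
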